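# A dimension barrier for integrated rotated Gaussian approximation under Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Summary

Integrated rotated Gaussian approximation removes a nuisance parameter from a regression model and leaves a Gaussian likelihood for the $p$ coefficients of interest. We ask how large $p$ can be. The setting has $n$ observations drawn from the Bayesian model and $q=O(n)$ nuisance covariates with independent Gaussian entries. The nuisance coefficients are independent draws from a fixed prior with finite moments.

If that prior is not Gaussian, then for large $n$ and $p\ge3$ every Gaussian substitute for the integrated likelihood has expected Kullback–Leibler posterior error of order at least $q(p/n)^3$. This holds at every signal-to-noise ratio, for priors on the coefficients of interest that are sufficiently dispersed Gaussian mixtures. Under a further condition, which admits spike-and-slab and discrete nuisance priors, integrated rotated Gaussian approximation with exact moments attains this order. When $q$ is proportional to $n$, the range $p=o(n^{2/3})$ is thus necessary for a vanishing error, and under the further condition it is sufficient.

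## 1. Introduction

The subject of this article is the linear model

$$y=X\beta+Z\alpha+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

in which $\beta\in\mathbb R^p$ is of interest and $\alpha\in\mathbb R^q$ is a nuisance parameter. Integrating out $\alpha$ gives a likelihood for $\beta$ that is usually intractable. Van den Boom, Reeves & Dunson (2021) approximate it in two steps. They rotate the data so that $n-p$ coordinates are free of $\beta$. They then replace the conditional law of the nuisance term in the other $p$ coordinates by a Gaussian with matching moments.

For Gaussian $Z$, their Theorem 2 bounds the resulting Kullback–Leibler error. That bound is never below $3pq^{-1/4}$, and it contains a term that is exponential in $p$. If the remaining nuisance variance is comparable to the noise variance, the bound can vanish only for $p=O(\log q)$. This leaves open whether the restriction comes from the analysis, from the two-step construction, or from the use of a Gaussian.

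We identify the restriction that comes from the Gaussian. Suppose that $Z$ has independent Gaussian entries, that $q=O(n)$, and that the data follow the model with the $\alpha_i$ drawn independently from a fixed non-Gaussian law with finite moments. Theorem 1 gives a lower bound of order $q(p/n)^3$ for dispersed Gaussian mixture priors on $\beta$. It covers every method that multiplies the prior by a Gaussian likelihood, even one fitted to all the data with unlimited computation. It assumes no log-concavity, no weak dependence in the posterior and no absence of phase transitions.

Theorem 2 shows that the lower bound is sharp. Under a condition on the variances of tilts of the nuisance prior, the two-step method with exact moments has error $O\{q(p/n)^3\}$. For $q$ proportional to $n$, the guarantee then extends from $p=O(\log n)$ to $p=o(n^{2/3})$, and by Theorem 1 it extends no further.

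## 2. Gaussian approximations of the integrated likelihood

### 2.1. Notation and assumptions

The matrix $X$ is fixed, with rank $p\le n$. The entries of $Z$ are independent $N(0,1/n)$, and $1\le q\le\kappa n$ for a fixed $\kappa$. The $\alpha_i$ are independent with a law $\nu$ that does not depend on $n$ and has variance $v<\infty$. The prior on $\beta$ is $\Pi(\beta)$. The variables $Z,\alpha,\beta,\varepsilon$ are independent, and $E$ averages over all of them. All posteriors condition on $Z$.

Since the scale of $\nu$ is arbitrary, unit noise variance is no restriction. Subtracting a known vector from $y$, we also take $\nu$ to have mean zero. Point masses count as Gaussian laws.

We write $D(\cdot\,\|\,\cdot)$ for Kullback–Leibler divergence, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The positive constants $c$ and $C$ may change between appearances and never depend on $n$, $p$ or $q$.

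### 2.2. Description of the approximations

A *Gaussian tilt* is a probability measure

$$\hat\Pi(d\beta\mid y)\propto\exp\left(h^T\beta-\tfrac12\beta^TA\beta\right)\Pi(d\beta),\tag{2}$$

where $h$ and $A\succeq0$ are arbitrary measurable functions of $(y,Z)$. Its error is

$$\mathcal E(\hat\Pi)=E\,D\{\Pi(\beta\mid y)\,\|\,\hat\Pi(\beta\mid y)\}.$$

Let $(M,S)$ be an orthogonal matrix whose first $p$ columns, $M$, span the column space of $X$. Integrated rotated Gaussian approximation returns

$$\hat\Pi(\beta\mid y)\propto\Pi(\beta)\,N(M^Ty\mid M^TX\beta+\hat\mu,\ I_p+\hat\Sigma),\tag{3}$$

where $\hat\mu$ and $\hat\Sigma$ estimate the mean and covariance of $M^TZ\alpha$ given $(S^Ty,Z)$. This is a Gaussian tilt whichever estimates are used. We write $\hat\Pi_{\rm ex}$ for (3) with the exact mean and the exact full covariance matrix.

### 2.3. Relation to other results

The guarantee of van den Boom et al. (2021) rests on the conditional central limit theorem of Reeves (2017), which continues work of Diaconis & Freedman (1984) and Meckes (2012). These results apply to broad classes of distributions, over which Meckes showed that a roughly logarithmic restriction on the dimension is unavoidable. They do not determine the threshold for a regression posterior under a given prior.

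Reeves & Pfister (2016) showed, for independent priors and on average over the sample size, that the predictive law of one new observation is nearly Gaussian. Sáenz & Sur (2026) showed that posterior marginals of fixed dimension converge to Gaussian tilts of the prior. They treat generalized linear models with strongly log-concave priors and a fixed true parameter. Theorem 1 limits how far such a description can extend to growing dimension in (1).

Katsevich (2023) proved upper and lower bounds for the Laplace approximation in terms of third derivatives at the mode. The exponent $2/3$ also appears in the likelihood ratio asymptotics of Portnoy (1988). Third derivatives govern our problem as well. Here, however, they are posterior cumulants of $\alpha$, and in the generality of Theorem 1 we have no usable bound on a Taylor remainder. We therefore correlate the error with explicit test functions instead of expanding the likelihood.

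The upper bound uses the measure decomposition of Bauerschmidt & Bodineau (2019), which Montanari & Wu (2024) applied to sampling in sparse regression. Condition 1 below is essentially their feasibility condition. The use of a logarithmic Sobolev inequality to assess a Gaussian approximation appears in Dehaene (2019), among others.

## 3. Examples of priors

### 3.1. Priors on the parameter of interest

A lower bound requires some prior uncertainty about $\beta$, because every tilt of a point mass is exact. Suppose that $\beta$ is Gaussian, possibly degenerate, given a latent variable $L$. For $b>0$, let $N_b$ be the number of eigenvalues of $\operatorname{cov}(X\beta\mid L)$ that are at least $b$. We call the prior *dispersed* if

$$E\{N_b(N_b-1)(N_b-2)\}\ge\rho\,p^3\tag{4}$$

for constants $b,\rho>0$.

Suppose that $p\ge3$ and that the smallest eigenvalue of $X^TX$ is bounded away from zero. Let the $\beta_j$ be independent draws from a fixed Gaussian scale mixture other than a point mass. For small $b$, the count $N_b$ then dominates a binomial variable with $p$ trials and a fixed positive success probability, so (4) holds. This covers spike-and-slab, Laplace and horseshoe priors. For a $g$-prior on all $p$ coefficients with $g\ge b$, we have $N_b=p$ for every $X$.

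### 3.2. Priors on the nuisance parameter

For $a>0$ and $h\in\mathbb R$, define

$$\nu_{a,h}(dx)\propto e^{hx-ax^2/2}\nu(dx),\qquad V(a)=\sup_h\operatorname{var}(\nu_{a,h}).$$

The following condition is needed only for the upper bound.

**Condition 1.** There are $a_+>(1+\kappa^{1/2})^2$ and $a_-\ge0$, with either $a_-=0$ or $a_-^{1/2}<1-\kappa^{1/2}$, such that $(a_+-a_-)V(a_+)<1$.

If $\nu$ is strongly log-concave, then $V(a)\le1/(a+c)$ and the condition holds for every $\kappa$. If $\nu$ is log-concave, then $V(a)\le1/a$ and it holds for $\kappa<1$.

The condition does not require log-concavity. Put $w_\kappa=(1+\kappa^{1/2})^2-(1-\kappa^{1/2})_+^2$. Any $\nu$ supported on an interval of length $\ell$ has $V(a)\le\ell^2/4$, so it qualifies if $\ell^2w_\kappa<4$.

The spike-and-slab prior $\nu=\lambda N(0,\psi)+(1-\lambda)\delta_0$ qualifies if

$$2\psi\log(e/\lambda)\,w_\kappa<1.\tag{5}$$

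To see this, set $\psi_a=\psi/(1+a\psi)$, $x=h^2\psi_a$ and $R=(1+a\psi)^{1/2}/\lambda$. The atom of $\nu_{a,h}$ has mass at most $\min(1,Re^{-x/2})$. Hence

$$\operatorname{var}(\nu_{a,h})\le\psi_a\{1+x\min(1,Re^{-x/2})\}\le\psi_a(2+2\log R)\le2\psi\log(e/\lambda).$$

Inequality (5) holds for any $\kappa$ if $\psi$ is small, and for any $\psi$ if $\kappa$ is small.

## 4. Analysis of the approximation error

### 4.1. Lower bound for all Gaussian tilts

**Theorem 1.** *In the setting of §2.1, let $\nu$ be non-Gaussian with finite moments of all orders, and let $b>0$. There are $c>0$ and $n_0$, depending only on $(\nu,\kappa,b)$, such that for $n\ge n_0$, every Gaussian mixture prior on $\beta$ and every Gaussian tilt $\hat\Pi$,*

$$\mathcal E(\hat\Pi)\ \ge\ c\,\frac{q}{n^3}\,E\{N_b(N_b-1)(N_b-2)\}.$$

*In particular, $\mathcal E(\hat\Pi)\ge c\rho\,q(p/n)^3$ under (4).*

If $\nu$ is Gaussian, then $\hat\Pi_{\rm ex}$ is exact, so that exclusion is necessary. Symmetry of $\nu$ does not change the rate in the bound, and neither does agreement with a Gaussian in any finite number of moments.

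The rate comes from a count. In the proof, each nuisance covariate and each triple of directions of interest supply one test function. These roughly $qp^3$ functions are nearly orthogonal. After normalization, each has inner product of order $n^{-3/2}$ with the exact score and zero with the score of a Gaussian likelihood.

The main difficulty is to show that these inner products do not vanish. We relate them to the gap in the Cramér–Rao inequality for the law of the data, which is at least of order $q$ whenever $\nu$ is not Gaussian.

### 4.2. Attainment of the lower bound

**Theorem 2.** *In the setting of §2.1, assume Condition 1. There is a constant $C$, depending only on $(\nu,\kappa,a_-,a_+)$, such that for all $1\le p\le n$ and every prior on $\beta$,*

$$\mathcal E(\hat\Pi_{\rm ex})\le C\,q(p/n)^3 .$$

For fixed $p$ and $q$ proportional to $n$, this is $O(n^{-2})$. The earlier bound is at least of order $n^{-1/4}$, although it allows general nuisance priors and uses only a scalar covariance.

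### 4.3. The critical dimension

**Corollary 1.** *Let $\nu$ be as in Theorem 1, let $q/n$ be bounded away from zero and at most $\kappa$, and assume (4). Let $n\to\infty$.*

*(i) The error of a sequence of Gaussian tilts can tend to zero only if $p=o(n^{2/3})$. It tends to infinity if $p/n^{2/3}\to\infty$.*

*(ii) If Condition 1 also holds, then $\mathcal E(\hat\Pi_{\rm ex})$ and the infimum of $\mathcal E$ over Gaussian tilts both have exact order $p^3/n^2$.*

Both parts follow directly from the theorems. Part (ii) says that, under Condition 1, fitting the Gaussian from $S^Ty$ alone loses at most a constant factor against fitting it from all the data.

Theorem 1 of van den Boom et al. (2021) bounds the error of (3) by the expected divergence between the exact and approximate laws of the noisy projected nuisance term. That divergence does not involve $\Pi(\beta)$, so we may evaluate our Theorem 1 at a $g$-prior. For $\nu$ as in Theorem 1, $p\ge3$ and $n\ge n_0$, the divergence studied in their Theorem 2 therefore has expectation at least $cq(p/n)^3$, however the moments are estimated.

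## 5. Discussion

Better moment estimates cannot move the barrier of Theorem 1. Passing it requires an approximate likelihood that is not Gaussian, for instance one with a cubic term.

The upper bound is proved only under Condition 1. Outside that condition, the true error may exceed the lower bound by more than a constant factor. Theorem 2 also assumes exact moments, and so does not cover the scalar covariance returned by message passing. Both theorems concern expected Kullback–Leibler error for data drawn from the model. We make no claim about lower bounds in total variation, a fixed true parameter, or $q/n\to\infty$.

# Supplementary material

## S1. Third derivatives of the integrated likelihood

### S1.1. An auxiliary model

Throughout §§S1 and S2, $\nu$ is as in Theorem 1. Let $\Delta=\operatorname{diag}(d_1,\dots,d_n)$ with $d_j\in[1/2,1]$. Let $W=\Delta Z$, and write $w_i$ and $z_i$ for the columns of $W$ and $Z$. Consider

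$$u=W\alpha+e,\qquad e\sim N(0,I_n).$$

Let $F(u)$ be the log density of $u$ given $Z$, with partial derivatives $F_j$ and $F_{jkl}$.

Angle brackets denote averages over independent draws $x,x^1,x^2,\dots$ from the posterior of $\alpha$ given $(u,Z)$. Put $r=u-Wx$, $\bar r=\langle r\rangle$, $\tilde r=r-\bar r$ and $K=\langle\tilde r\tilde r^T\rangle$. Differentiation gives

$$\nabla F=-\bar r,\qquad\nabla^2F=K-I_n,\qquad F_{jkl}=-\langle\tilde r_j\tilde r_k\tilde r_l\rangle.\tag{S1}$$

By Bayes' rule,

$$(x,r,u,Z)\ \text{has the same law as}\ (\alpha,e,u,Z).\tag{S2}$$

Let $E_t$ denote expectation when $u$ is generated with $\alpha_1$ fixed at $t$. The function $F$ and the posterior are still computed from $\nu$, and $t$ need not lie in the support of $\nu$. This section proves the following.

**Proposition S1.** *There are $\delta,c,B>0$ and $n_0$, depending only on $(\nu,\kappa)$ and with $\nu[-B,B]\ge1/2$, for which the following holds. If $n\ge n_0$ and all $d_j\in[1-\delta,1]$, then some $t\in[-B,B]$ satisfies*

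$$|E_t(F_{jkl}Z_{j1}Z_{k1}Z_{l1})|\ge cn^{-3}\quad\text{for all distinct }j,k,l.$$

We first record a change of measure.

**Lemma S1.** *Let $\nu[-B,B]\ge1/2$. For $n\ge n_0(B)$, $|t|\le B$ and any function $\Xi$ of $(u,Z)$, we have $E_t|\Xi|\le C_B(E\,\Xi^2)^{1/2}$.*

*Proof.* Shifting $e$ by $(t-\alpha_1)w_1$ has the same effect on $u$ as replacing $\alpha_1$ by $t$. Therefore

$$\nu[-B,B]\,E_t|\Xi|=E\left[|\Xi|\,1(|\alpha_1|\le B)\exp\{(t-\alpha_1)w_1^Te-(t-\alpha_1)^2|w_1|^2/2\}\right].$$

The weight multiplying $|\Xi|$ has second moment at most $E\exp(4B^2|z_1|^2)=(1-8B^2/n)^{-n/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

### S1.2. The log density is not quadratic along a column

For $k=1,2,3$, define $G_k(t)=E_t\{\nabla^kF(u)[w_1,\dots,w_1]\}$. By (S1) and (S2), the integrands have bounded second moments under $E$. Thus $G_1$ and $G_2$ are bounded in $L^2(\nu)$. On any interval covered by Lemma S1, Fubini's theorem shows that $G_k$ is an integral of $G_{k+1}$ for $k=1,2$.

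**Lemma S2.** *There are $\delta_0,c,B>0$ and $n_0$, with $\nu[-B,B]\ge1/2$, such that $\sup_{|t|\le B}|G_3(t)|\ge c$ whenever $n\ge n_0$ and all $d_j\in[1-\delta_0,1]$.*

*Proof.* Define

$$\Gamma=E\{\alpha_1G_1(\alpha_1)-vG_2(\alpha_1)\},\qquad\Omega=I_n+vWW^T=\operatorname{cov}(u\mid Z).$$

*Step 1: $q\Gamma$ is a Cramér–Rao gap.* Since $\bar r=E(e\mid u,Z)$, we have

$$E(\bar r^Tu)=n,\qquad E(\bar r^Te)=E|\bar r|^2,\qquad E(K+\bar r\bar r^T\mid Z)=I_n.$$

Exchangeability of the columns then gives

$$qE\{\alpha_1G_1(\alpha_1)\}=-E\{\bar r^T(u-e)\}=E|\bar r|^2-n,\qquad qE\,G_2(\alpha_1)=-E|W^T\bar r|^2.$$

Because $E(u^T\Omega^{-1}u)=n$, it follows that

$$q\Gamma=E(\bar r^T\Omega\bar r)-n=E\{(\Omega\bar r-u)^T\Omega^{-1}(\Omega\bar r-u)\}.\tag{S3}$$

*Step 2: $\Gamma$ is bounded below.* Let $\varphi$ be the characteristic function of $\nu$, and let $\iota^2=-1$. Put

$$\Upsilon(\omega)=E\{(\iota v\omega-\alpha_1)e^{\iota\omega\alpha_1}\}=\iota\{v\omega\varphi(\omega)+\varphi'(\omega)\}.$$

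This function satisfies $|\Upsilon(\omega)|\le C\omega^2$, and it vanishes identically only if $\nu$ is Gaussian. Fix $\omega$ with $\Upsilon(\omega)\ne0$. Choose $\delta_0\le1/6$ such that $|\Upsilon(\omega x)|\ge c$ for $|x-1|\le3\delta_0$.

Write $\varrho_i=w_1^Tw_i$. Replacing $\bar r$ by $e$ and integrating by parts in $e$ gives

$$E\{w_1^T(\Omega\bar r-u)e^{\iota\omega w_1^Tu}\mid Z\}=e^{-\omega^2\varrho_1/2}\sum_{i=1}^q\varrho_i\Upsilon(\omega\varrho_i)\prod_{i'\ne i}\varphi(\omega\varrho_{i'}).\tag{S4}$$

We have $E\sum_{i\ge2}\varrho_i^2\le\kappa$ and $E\sum_{i\ge2}|\varrho_i|^3\le Cn^{-1/2}$. The terms with $i\ge2$ therefore contribute $O(n^{-1/2})$ in expected modulus.

For large $n$, with probability at least $1/3$,

$$|\varrho_1-1|\le3\delta_0,\qquad\sum_{i\ge2}\varrho_i^2\le2\kappa,\qquad\max_{i\ge2}v\omega^2\varrho_i^2\le1.$$

On this event $|\varphi(\omega\varrho_i)|\ge1-v\omega^2\varrho_i^2/2\ge\exp(-v\omega^2\varrho_i^2)$ for $i\ge2$, so the term with $i=1$ has modulus at least $c$. Hence the expected modulus of (S4) is at least $c$. The same holds for every column.

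Let $\phi_i$ be $e^{\iota\omega w_i^Tu}$ multiplied by a $Z$-measurable number of modulus one, chosen to make the $i$th version of (S4) nonnegative. By (S3) and the Cauchy–Schwarz inequality,

$$cq\le|E\{(\Omega\bar r-u)^TW\phi\}|\le(q\Gamma)^{1/2}\{qE(\|Z\|^2+v\|Z\|^4)\}^{1/2}.$$

The moments of $\|Z\|$ are bounded because $q\le\kappa n$. Thus $\Gamma\ge c_0$ for some $c_0>0$.

*Step 3: conclusion.* Let $g_k=G_k(0)$. Lemma S1, applied with one fixed interval, gives $|g_1|+|g_2|\le C$. Since $E\{\alpha_1(g_1+g_2\alpha_1)\}=vg_2$,

$$\Gamma=E\left[\alpha_1\{G_1(\alpha_1)-g_1-g_2\alpha_1\}-v\{G_2(\alpha_1)-g_2\}\right].$$

Both expressions in braces are bounded in $L^2(\nu)$. The event $|\alpha_1|>B$ therefore contributes at most $C[E\{(1+\alpha_1^2)1(|\alpha_1|>B)\}]^{1/2}$. Fix $B$ large enough that this is below $c_0/2$ and $\nu[-B,B]\ge1/2$. The complementary event contributes at most $(B^3+vB)\sup_{|t|\le B}|G_3(t)|$, which proves the lemma. ∎

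### S1.3. From a column to three of its entries

We now pass from $G_3$ to individual triples of rows. Integration by parts will leave the remainder

$$\tau=\frac1n\sum_{j,l}d_j^2F_{jjl}W_{l1}.$$

Concentration of such quantities is often obtained by averaging over a perturbation of the model (Barbier, 2021). A direct argument suffices here.

**Lemma S3.** *We have $E\tau^2\le Cn^{-1/12}$.*

*Proof.* View $\Theta=|e-\bar r|^2$ as a function of $e$ at fixed $(\alpha,Z)$. By (S1), $\nabla\Theta=2K(e-\bar r)$. Conditioning on $(u,Z)$ gives the first equality below, and integration by parts gives the second:

$$2E\operatorname{tr}(K^2)=E(e^T\nabla\Theta)=E\{(|e|^2-n)\Theta\}\le(2n)^{1/2}(16E|e|^4)^{1/2}.$$

Thus $E\|K\|_F^2\le5n^{3/2}$.

By (S1), $-n\tau$ is the posterior covariance of $|\Delta\tilde r|^2$ and $w_1^Tr$. Up to a term that is constant under the posterior, $|\Delta\tilde r|^2$ equals $|\Delta r|^2-2\bar r^T\Delta^2r$. By (S2), its expected posterior variance is at most

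$$2\operatorname{var}(|\Delta e|^2)+8E(\|K\|_F|\bar r|^2)\le Cn^{7/4}.$$

The expected posterior variance of $w_1^Tr$ is at most $E(w_1^Te)^2\le1$. Hence $E|\tau|\le Cn^{-1/8}$.

Also $E\tau^4\le C$, by (S2) and Hölder's inequality. The result follows from $E\tau^2\le(E|\tau|)^{2/3}(E\tau^4)^{1/3}$. ∎

Now regard $F_{jkl}$ as a function of $(Z,\alpha,e)$. Let $\partial_j$ be the derivative in $Z_{j1}$ at fixed $(\alpha,e)$, and define

$$\theta_{jkl}=E_t(\partial_j\partial_k\partial_lF_{jkl}).$$

**Lemma S4.** *Let $B$, $n$ and $t$ be as in Lemma S1. For all $j,k,l$, we have $|\theta_{jkl}|\le C_B$. Moreover, $\theta_{jkl}$ is $C_B$-Lipschitz in each coordinate of $d\in[1/2,1]^n$.*

*Proof.* We use the replica calculus familiar from spin glasses (Talagrand, 2011). The posterior has density proportional to $\exp(-|r|^2/2)$ with respect to $\nu^{\otimes q}$, where

$$r_j=e_j+d_j\sum_iZ_{ji}(\alpha_i-x_i).$$

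For a function $f$ of $m$ posterior draws, and a derivative $\partial$ in any parameter,

$$\partial\langle f\rangle=\langle\partial f\rangle-\sum_{a=1}^m\left\langle f\,\{(r^a)^T\partial r^a-(r^{m+1})^T\partial r^{m+1}\}\right\rangle.$$

Differentiation under the integral is valid because $\nu$ has all moments. The parameters $Z_{j1}$ and $d_j$ affect only the $j$th coordinate of $r$, with

$$\partial_jr_j=d_j(t-x_1),\qquad\partial r_j/\partial d_j=(r_j-e_j)/d_j.$$

Starting from (S1), it follows that $\partial_j\partial_k\partial_lF_{jkl}$ is a sum of boundedly many posterior averages of monomials. So is its derivative in any one coordinate of $d$. The monomials have bounded degree and bounded coefficients, and their variables are $t-x_1^a$ and single coordinates of $r^a$ and $e$.

Under $E$, (S2) shows that $x_1^a$ has law $\nu$ and that each coordinate of $r^a$ is standard Gaussian. By Lemma S1, each fixed moment of these variables is also bounded under $E_t$. Hölder's inequality bounds the expectation of every monomial, and both claims follow. ∎

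The same argument shows that $F_{jkl}$ and its lower-order derivatives have all moments under $E_t$. This justifies the integrations by parts below.

*Proof of Proposition S1.* Take $B$ from Lemma S2 and let $\delta\le\delta_0$. Choose $t\in[-B,B]$ with $|G_3(t)|\ge c_1$, where $c_1>0$ does not depend on $\delta$.

Gaussian integration by parts gives

$$E_t(fZ_{j1}Z_{k1}Z_{l1})=n^{-3}E_t(\partial_j\partial_k\partial_lf)+n^{-1}E_t\{f(1_{j=k}Z_{l1}+1_{j=l}Z_{k1}+1_{k=l}Z_{j1})\}.\tag{S5}$$

Taking $f=d_jd_kd_lF_{jkl}$ and summing over all triples, we obtain

$$G_3(t)=n^{-3}\sum_{j,k,l}d_jd_kd_l\,\theta_{jkl}+3E_t\tau.$$

Lemmas S1 and S3 give $|E_t\tau|\le Cn^{-1/24}$. By Lemma S4, triples with a repeated index contribute $O(1/n)$.

Any two triples of distinct indices are related by a permutation that moves at most six indices. The value of $\theta$ is unchanged when the indices and $d$ are permuted together. Lemma S4 therefore shows that the values of $\theta$ at the two triples differ by at most $C\delta$.

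Consequently, for every distinct $j,k,l$,

$$|\theta_{jkl}-G_3(t)|\le C(\delta+n^{-1/24}).$$

Choose $\delta$ and $n_0$ so that the right side is at most $c_1/2$. For distinct indices, (S5) reads $E_t(F_{jkl}Z_{j1}Z_{k1}Z_{l1})=n^{-3}\theta_{jkl}$, and the proposition follows. ∎

## S2. Proof of Theorem 1

We may assume that $\mathcal E(\hat\Pi)<\infty$. Take $\delta$ and $B$ from Proposition S1, and put $s=\min(b/2,\delta)$ and $m=\lfloor N_b/3\rfloor$.

*Step 1: reduction to the score.* Given $L$, let the columns of $U$ be $3m$ orthonormal eigenvectors of $\operatorname{cov}(X\beta\mid L)$ with eigenvalues at least $b$. Since $2s\le b$, we can write

$$X\beta=U(\xi+\zeta)+R,\qquad\xi,\zeta\sim N(0,sI_{3m}),$$

where $\xi$, $\zeta$ and $R$ are independent given $L$. As $X$ has full column rank, this determines $\beta$ linearly.

Extend both posteriors to $(L,R,\zeta,\xi)$ by multiplying the prior of these variables by the respective likelihoods. The density ratio depends only on $\beta$, so the divergence is unchanged. By the chain rule, $\mathcal E(\hat\Pi)$ is at least the expected divergence between the two conditional laws of $\xi$ given $(y,Z,L,R,\zeta)$.

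From now on, condition on a value of $L$ with $m\ge1$. By rotation invariance of $(Z,\varepsilon)$, we may take $U$ to consist of the first $3m$ coordinate vectors. Set $d_j=d_*=(1+s)^{-1/2}\ge1-\delta$ for $j\le3m$, and $d_j=1$ otherwise. Then

$$u=\Delta(y-R-U\zeta)=W\alpha+e,\qquad e=\Delta(\varepsilon+U\xi)\sim N(0,I_n),$$

which is the model of §S1. The exact conditional mean of $\xi_j$ is $sd_*\bar r_j=-sd_*F_j(u)$.

By (2), the approximate conditional law of $\xi$ is Gaussian with covariance at most $sI$. Write its mean as $-sd_*\ell$. For fixed $(y,Z,R)$, the vector $\ell$ is an affine function of $\zeta$.

The divergence of any law from such a Gaussian is at least the squared distance between their means divided by $2s$. This follows from the variational formula for $D$ with linear test functions. The contribution of this value of $L$ is therefore at least

$$\frac{sd_*^2}{2}\sum_{j\le3m}E(F_j-\ell_j)^2.\tag{S6}$$

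In particular, $\ell_j$ is square integrable for almost every $L$.

*Step 2: test functions.* The vector $g=(e,s^{-1/2}\zeta)$ is standard Gaussian and independent of $(\alpha,Z,R)$. Moreover,

$$y=Z\alpha+\Delta^{-1}e+R+U\zeta.$$

Split $\{1,\dots,3m\}$ into sets $I_1,I_2,I_3$ of size $m$. For $a=2,3$, let $z_i^{(a)}$ be $z_i$ with its entries outside $I_a$ set to zero. With $t$ from Proposition S1, define

$$f_i^{(a)}=\left(z_i^{(a)},\ -d_*^{-1}s^{-1/2}U^Tz_i^{(a)}\right),\qquad\mu_i=\big((t-\alpha_i)w_i,\ 0\big).$$

Shifting $g$ by $f_i^{(a)}$ moves $u$ by $z_i^{(a)}$ and leaves $y$ fixed. Shifting $g$ by $\mu_i$ replaces $\alpha_i$ by $t$ in $u$. Every $f_i^{(2)}$ is orthogonal to every $f_{i'}^{(3)}$.

Let $\chi_i=1(|\alpha_i|\le B)$, and define

$$\Phi_i=\chi_i\,e^{\mu_i^Tg-|\mu_i|^2/2}\prod_{a=2,3}(g-\mu_i)^Tf_i^{(a)},\qquad T_j=\sum_{i=1}^qZ_{ji}\Phi_i\quad(j\in I_1).$$

Step 3 shows that each $Z_{ji}\Phi_i$ is square integrable. For a function $\Xi$ of $g$, translation of the Gaussian measure gives

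$$E_g\{\Xi(g)\Phi_i\}=\chi_i\,E_g\{\Xi(g+\mu_i)\,(g^Tf_i^{(2)})(g^Tf_i^{(3)})\}.\tag{S7}$$

The function $\ell_j$ is affine on every plane parallel to $f_i^{(2)}$ and $f_i^{(3)}$, because $y$ is constant on such a plane. Integrating first over these two orthogonal directions in (S7) gives $E(\ell_jT_j)=0$.

For $\Xi=F_j$, two integrations by parts in (S7) and exchangeability of the columns give

$$E(F_jT_j)=q\,\nu[-B,B]\sum_{k\in I_2}\sum_{l\in I_3}E_t(F_{jkl}Z_{j1}Z_{k1}Z_{l1}).$$

The $m^2$ summands are equal by symmetry. Proposition S1 therefore yields

$$|E\{(F_j-\ell_j)T_j\}|\ge c\,qm^2n^{-3}.\tag{S8}$$

*Step 3: second moments.* Let $\mathrm e_\mu=\exp(\mu^Tg-|\mu|^2/2)$. The function $\Phi_i$ is $\chi_i$ times the mixed derivative of $\mathrm e_\mu$ at $\mu=\mu_i$ in the directions $f_i^{(2)}$ and $f_i^{(3)}$. Differentiating the identity $E_g(\mathrm e_\mu\mathrm e_{\mu'})=\exp(\mu^T\mu')$ gives

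$$E_g(\Phi_i\Phi_{i'})=\chi_i\chi_{i'}\,e^{\mu_i^T\mu_{i'}}\prod_{a=2,3}\left\{f_i^{(a)T}f_{i'}^{(a)}+(f_i^{(a)T}\mu_{i'})(f_{i'}^{(a)T}\mu_i)\right\}.$$

Condition on $\alpha$ with $\chi_i\chi_{i'}=1$. Each factor in braces is at most $C(|o|+o^2)$ in modulus, where $o=z_i^{(a)T}z_{i'}^{(a)}$. Any fixed $L^k$ norm of $o$ is $O(m/n)$ if $i=i'$, and $O(m^{1/2}/n)$ otherwise.

The exponential factor is at most $\exp\{2B^2(|z_i|^2+|z_{i'}|^2)\}$. The same bound holds if one row is omitted from $\mu_i^T\mu_{i'}$. Any fixed moment of this bound is $O(1)$ for large $n$.

For $i=i'$, Hölder's inequality now gives $E(Z_{ji}^2\Phi_i^2)\le Cm^2n^{-3}$.

For $i\ne i'$, row $j\in I_1$ does not appear in the braces. It contributes the independent factor

$$E\{Z_{ji}Z_{ji'}\exp(xZ_{ji}Z_{ji'})\}=xn^{-2}(1-x^2/n^2)^{-3/2}$$

for some $|x|\le4B^2$. Hence $|E(Z_{ji}Z_{ji'}\Phi_i\Phi_{i'})|\le Cmn^{-4}$. Since $q\le\kappa n$,

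$$E\,T_j^2\le C(qm^2n^{-3}+q^2mn^{-4})\le Cqm^2n^{-3}.\tag{S9}$$

*Step 4: conclusion.* By (S8), (S9) and the Cauchy–Schwarz inequality, $E(F_j-\ell_j)^2\ge cqm^2n^{-3}$ for each of the $m$ indices $j\in I_1$. Thus (S6) is at least $cqm^3n^{-3}$.

Finally, $m^3\ge N_b(N_b-1)(N_b-2)/125$, including when $m=0$. Averaging over $L$ proves the theorem. ∎

## S3. Proof of Theorem 2

We use three standard results.

* **Brascamp–Lieb inequality** (Brascamp & Lieb, 1976). Under a density $e^{-\mathcal V}$ with $\nabla^2\mathcal V\succ0$, we have $\operatorname{var}(f)\le E\{\nabla f^T(\nabla^2\mathcal V)^{-1}\nabla f\}$. If $\nabla^2\mathcal V\succeq\gamma I$, this gives the Poincaré inequality $\operatorname{var}(f)\le E|\nabla f|^2/\gamma$.
* **Gaussian logarithmic Sobolev inequality** (Gross, 1975). If $f_0$ is Gaussian with precision at least $\gamma I$, then $D(f\,\|\,f_0)\le E_f|\nabla\log(f/f_0)|^2/(2\gamma)$.
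* **Extreme singular values** (Davidson & Szarek, 2001). Let an $N\times q$ matrix have independent standard Gaussian entries. Its largest singular value exceeds $N^{1/2}+q^{1/2}+x$ with probability at most $e^{-x^2/2}$. If $q\le N$, the same bound holds for the probability that its smallest singular value is below $N^{1/2}-q^{1/2}-x$.

The theorem is trivial if $\nu$ is a point mass, so assume that it is not. Write $V=V(a_+)$ and $\gamma=V^{-1}-(a_+-a_-)>0$.

**Lemma S5.** *Let $a_-I\preceq P\preceq a_+I$ and $h\in\mathbb R^q$. Let $x$ have law proportional to $\exp(h^Tx-x^TPx/2)\,\nu^{\otimes q}(dx)$, with covariance $\Psi$, and put $\tilde x=x-Ex$. Then*

$$\Psi\preceq(\gamma I+P-a_-I)^{-1},\qquad|E(\tilde x^TQ\tilde x\;z^T\tilde x)|\le C\|Q\|_F|z|$$

*for all symmetric $Q$ and all $z\in\mathbb R^q$.*

*Proof.* Put $J=a_+I-P$ and $\Lambda(\phi)=\log\int e^{\phi x-a_+x^2/2}\nu(dx)$. Writing $\exp(x^TJx/2)$ as a Gaussian integral couples $x$ to a vector $g$ with density proportional to

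$$\exp\Big\{-|g|^2/2+\sum_i\Lambda(\phi_i)\Big\},\qquad\phi=h+J^{1/2}g.$$

Given $g$, the $x_i$ are independent with laws $\nu_{a_+,\phi_i}$.

Let $\mathcal L=\operatorname{diag}\{\Lambda''(\phi_i)\}\preceq VI$. The negative Hessian of the log density of $g$ is $I-J^{1/2}\mathcal LJ^{1/2}\succeq V\gamma I$. The law of total covariance, the Brascamp–Lieb inequality and the Woodbury identity give

$$\Psi\preceq E\{\mathcal L+\mathcal LJ^{1/2}(I-J^{1/2}\mathcal LJ^{1/2})^{-1}J^{1/2}\mathcal L\}=E\{(\mathcal L^{-1}-J)^{-1}\}\preceq(V^{-1}I-J)^{-1}.$$

This is the first claim, and it implies $\|\Psi\|\le1/\gamma$.

Since $\Lambda''\le V$, the laws $\nu_{a_+,\phi}$ are uniformly sub-Gaussian about their means. Their third and fourth central moments are therefore bounded. With $\mu=E(\tilde x\mid g)$, conditional independence gives

$$\operatorname{var}(\tilde x^TQ\tilde x\mid g)\le C(|Q\mu|^2+\|Q\|_F^2).$$

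The conditional mean of $\tilde x^TQ\tilde x$ is $\mu^TQ\mu+\sum_iQ_{ii}\Lambda''(\phi_i)$. The squared norm of its gradient in $g$ obeys the same bound.

Now $E|Q\mu|^2\le\|Q\|_F^2/\gamma$, so the Poincaré inequality for $g$ yields $\operatorname{var}(\tilde x^TQ\tilde x)\le C\|Q\|_F^2$. The second claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.* Let $u=Z\alpha+\varepsilon$, with log density $F$ given $Z$, and let $H=M^TZ$. Let $f$ be the density of $M^Tu$ given $Z$ and $S^Tu=S^Ty$. Let $\hat f=N(\hat\mu,I_p+\hat\Sigma)$ be the Gaussian with the same mean and covariance.

Theorem 1 of van den Boom et al. (2021) states that, for any prior on $\beta$, the expected posterior divergence given $(S^Ty,Z)$ is at most $D(f\,\|\,\hat f)$. It therefore suffices to bound $E\,D(f\,\|\,\hat f)$.

*Step 1: a crude bound.* The entropy of $f$ is at least that of $N(0,I_p)$. Hence $D(f\,\|\,\hat f)\le\frac12\log\det(I_p+\hat\Sigma)\le\frac12\operatorname{tr}\hat\Sigma$, and

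$$E\{D(f\,\|\,\hat f)\mid Z\}\le v\|H\|_F^2/2.\tag{S10}$$

Since $E\|H\|_F^2=qp/n$, this proves the theorem when $p\ge\epsilon n$, for any fixed $\epsilon>0$.

Now let $p<\epsilon n$. For small enough $\epsilon$, Condition 1 and the singular value bounds show that

$$\mathcal G=\{Z^TZ\preceq a_+I,\ \ Z^TSS^TZ\succeq a_-I\}$$

has probability at least $1-2e^{-cn}$. By (S10) and the Cauchy–Schwarz inequality, its complement contributes at most $Cqe^{-cn}\le Cqn^{-3}$.

*Step 2: reduction to third derivatives.* We have $\log f(w)=F(Mw+SS^Tu)+\text{const}$. Thus $-\nabla^2\log f=I_p-H\Psi H^T$, where $\Psi$ is a covariance matrix from Lemma S5 with $P=Z^TZ$.

On $\mathcal G$ we have $P-a_-I\succeq H^TH$, so $\Psi\preceq(\gamma I+H^TH)^{-1}$. It follows that $-\nabla^2\log f\succeq\gamma_0I_p$ everywhere, where $\gamma_0=\gamma/(\gamma+a_+)$.

Let $f_0$ be the Gaussian with the mean of $f$ and precision $-E_f\nabla^2\log f$. Both the gradient and the Hessian of $\log(f/f_0)$ have mean zero under $f$. Among Gaussians, $\hat f$ minimizes $D(f\,\|\,\cdot)$. The logarithmic Sobolev inequality, followed by two applications of the Poincaré inequality for $f$, gives

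$$D(f\,\|\,\hat f)\le D(f\,\|\,f_0)\le\frac1{2\gamma_0^3}E_f\|\nabla^3\log f\|_F^2.\tag{S11}$$

*Step 3: averaging over directions.* Let $T=\nabla^3F(u)$, and let $\operatorname{tr}T$ be the vector with entries $\sum_jT_{jjl}$. The tensor $T$ is the third central moment of $Z\alpha$ given $(u,Z)$.

On the event $\mathcal G'=\{a_-I\preceq Z^TZ\preceq a_+I\}\supset\mathcal G$, Lemma S5 bounds the Frobenius norm of each of the $q$ slices of the third central moment of $\alpha$ by a constant. Applying the lemma also with $Q=Z^TZ$, we get

$$\|T\|_F^2\le Cq,\qquad|\operatorname{tr}T|^2\le C\|Z^TZ\|_F^2\le Cq.$$

At $w=M^Tu$, the entries of $\nabla^3\log f$ are $T[M_j,M_k,M_l]$, where $M_j$ is the $j$th column of $M$. The law of $(u,Z)$ and the event $\mathcal G'$ are invariant under rotations of $\mathbb R^n$. When taking expectations, we may therefore treat $M$ as a uniformly random orthonormal frame that is independent of $(u,Z)$.

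For $\vartheta$ uniform on the unit sphere, Wick's formula gives

$$E_\vartheta\,T[\vartheta,\vartheta,\vartheta]^2=\frac{6\|T\|_F^2+9|\operatorname{tr}T|^2}{n(n+2)(n+4)}\le Cqn^{-3}\quad\text{on }\mathcal G'.$$

By polarization, $T[M_j,M_k,M_l]$ is a fixed linear combination of the values of this cubic form at $\pm M_j\pm M_k\pm M_l$. Each of these vectors is a uniform unit vector multiplied by a constant that is at most $3$.

Each of the $p^3$ entries thus has second moment at most $Cqn^{-3}$ on $\mathcal G'$. Inserting this into (S11) completes the proof. ∎

## References

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* **10**, 597–623.

Bauerschmidt, R. & Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276**, 2582–8.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–89.

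Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 317–66. North-Holland.

Dehaene, G. P. (2019). A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505.

Diaconis, P. & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–83.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Meckes, E. (2012). Projections of probability distributions: a measure-theoretic Dvoretzky theorem. arXiv:1102.3438.

Montanari, A. & Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–66.

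Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Reeves, G. & Pfister, H. D. (2016). The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

Sáenz, M. & Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, vol. I. Springer.

van den Boom, W., Reeves, G. & Dunson, D. B. (2021). Approximating posteriors with high-dimensional nuisance parameters via integrated rotated Gaussian approximation. *Biometrika* **108**, 269–82. arXiv:1909.06753.
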